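\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\gS}{\mathcal S}
\newcommand{\gA}{\mathcal A}
\newcommand{\gX}{\mathcal X}
\newcommand{\gF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Reg}{\textnormal{Dyn-Reg}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\rms}{rms}

\title{A Short Regret Analysis of Natural Actor-Critic\\
for Average Reward Non-Stationary RL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the dynamic regret of Non-Stationary Natural Actor-Critic (NS-NAC)
in average-reward Markov decision processes with horizon $T$ and variation
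budget $\Delta_T$. Jali, Pathak, Sharma, Qu and Joshi bound this regret for all
step-sizes and restart counts, and deduce the rate
$\tilde O(|\gS|^{1/2}|\gA|^{1/2}\Delta_T^{1/6}T^{5/6})$. We give a short,
self-contained proof of both statements for the same algorithm. Between two
restarts, we measure all errors against a single environment, the one with the
largest optimal reward. The actor is then exponential weights in a fixed MDP,
and one Poisson equation controls all of the sampling noise. The resulting
bound lacks the bottleneck term of the original, so retuning the algorithm
improves the dependence on $\Delta_T$ and $T$ to $\Delta_T^{1/5}T^{4/5}$.
\end{abstract}

\section{Introduction}

In non-stationary reinforcement learning, rewards and transition probabilities
change while the agent learns, and the agent is compared with the best policy
for each moment. \citet{jali} showed that a policy gradient method can be
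analyzed against this benchmark in the average-reward setting. Their algorithm,
NS-NAC, is a single-loop natural actor-critic that is restarted periodically.

Their main result, Theorem~5.3, rests on four propositions and twenty-three
lemmas.\footnote{All numbering, and all comments on the proof, refer to the
arXiv version.} Much of this work arises because the critic is compared with
the value function of the current environment. One must then bound the response
of stationary distributions, value functions and optimal rewards to each change
of environment, and carry these bounds through three comparisons with an
auxiliary Markov chain.

This tracking is unnecessary. The regret bound already pays for the variation
inside each restart segment, multiplied by the length of the segment. For the
same price, the critic can be compared with a fixed environment throughout the
segment.

\paragraph{Our Contributions.}
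\begin{enumerate}
\item We prove Theorem~5.3 of \citet{jali} over its whole range of parameters,
using three short lemmas. The proof needs no auxiliary chain, mixing window,
linear program, policy improvement lemma or distribution mismatch coefficient.
It never compares the value functions of two environments.
\item Our bound has fewer terms and no logarithmic factors. With other
parameters it gives the rate $\Delta_T^{1/5}T^{4/5}$.
\item We measure the critic error by the distance to the Bellman solutions
inside the projection ball. This also repairs the treatment of the projection
in the original proof (Section~\ref{sec:sketch}).
\end{enumerate}

\section{Related Work}

\textbf{Non-Stationary RL.} The algorithm, the theorem and the division into
actor, critic and average reward errors are due to \citet{jali}. Theirs is the
only earlier proof that we know. They fix one environment per segment for the
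actor, though not for the critic. Analyzing a restarted method block by block
is standard \citep{besbes}, and \citet{hu} treat the drift within a block as
misspecification in linear bandits. We take the same view of the critic. For
tracking bounds along a deterministic sequence of affine contractions, see
\citet{khodadadian}.

\medskip\noindent
\textbf{Policy Gradient Algorithms for Stationary RL.} Our actor bound is the
reduction of \citet{evendar} to one experts problem per state, which
\citet{politex} use with estimated value functions. Solving a quadratic
inequality for the cumulative critic error is a device of \citet{wu}, also used
by \citet{jali}.

\medskip\noindent
\textbf{Temporal Difference Learning.} The Poisson equation is a classical tool
for Markovian noise \citep{bmp}; \citet{nanda} apply it to time-varying
policies. The perturbation identity that we use for it goes back to
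\citet{schweitzer}. \citet{zhang} analyze average-reward TD modulo constants,
and \citet{xie} use the distance to the solution set as a Lyapunov function. We
intersect that set with the projection ball. The error bound that this requires
is an elementary case of linear regularity \citep{bauschke}.

\section{Problem Setting}

\textbf{Notation.} The state and action sets $\gS,\gA$ are finite. Put
$\gX=\gS\times\gA$ and $\sigma=|\gS|^{1/2}|\gA|^{1/2}$. We take $|\gX|\ge2$,
since otherwise the regret is zero. Functions on $\gX$ are vectors, and their
products are pointwise. We write $\chi_x$ for the indicator of $x$, $\mu(f)$
for the mean of $f$ under $\mu$, and $\Pi_L$ for Euclidean projection onto a
closed convex set $L$. The subspace orthogonal to the constant vector $\one$ is
$E$. For a matrix, $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row.

\subsection{Preliminaries: Stationary RL}

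A policy $\pi$ and a transition kernel $P$ induce a chain on $\gS$ with
stationary distribution $d^{\pi,P}$. The corresponding chain on $\gX$ has
kernel and stationary distribution
\[
K^{\pi,P}\big((s,a),(s',a')\big)=P(s'|s,a)\,\pi(a'|s'),\qquad
\mu^{\pi,P}(s,a)=d^{\pi,P}(s)\,\pi(a|s).
\]
For a reward function $r$, the average reward is $J=\mu^{\pi,P}(r)$. The
relative state-action value functions are the solutions $q$ of the Bellman
equation $(I-K^{\pi,P})q=r-J\one$.

\subsection{Non-Stationary RL}

The environment is a fixed sequence $(P_t,r_t)_{0\le t<T}$ with
$\|r_t\|_\infty\le U$ and
\[
\sum_{t=0}^{T-2}\big(\|r_{t+1}-r_t\|_\infty+\|P_{t+1}-P_t\|_\infty\big)
\le\Delta_T .
\]
Let $J_t^\star=\max_\pi\mu^{\pi,P_t}(r_t)$. An agent that visits the pairs
$x_t=(s_t,a_t)$ has dynamic regret
\[
\Reg=\E\sum_{t=0}^{T-1}\big(J_t^\star-r_t(x_t)\big).
\]

\section{Algorithm: NS-NAC}

We recall the algorithm, with the critic in the vector form of
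\citet[Appendix~B]{jali}. Its parameters are step-sizes $\alpha,\beta,\gamma$,
a ball $\mathcal B=\{y:\|y\|_2\le R\}$, and a number $N$ of segments of length
$H=\lfloor T/N\rfloor$. Each segment starts from the uniform policy, $Q=0$,
$\eta=0$ and a uniformly drawn state-action pair. At time $t$ the algorithm
draws $s_{t+1}\sim P_t(\cdot|x_t)$ and $a_{t+1}\sim\pi_t(\cdot|s_{t+1})$, and
sets
\begin{align*}
\eta_{t+1}&=\eta_t+\gamma\big(r_t(x_t)-\eta_t\big),\\
Q_{t+1}&=\Pi_{\mathcal B}\big(Q_t+\alpha\,\xi_t\,\chi_{x_t}\big),
\qquad \xi_t=r_t(x_t)-\eta_t+Q_t(x_{t+1})-Q_t(x_t),\\
\pi_{t+1}(a|s)&=\pi_t(a|s)\,e^{\beta Q_t(s,a)}/Z_t(s),
\end{align*}
where $Z_t(s)$ normalizes. The last $T-NH<N$ actions may be arbitrary.

\section{Regret Analysis: NS-NAC}

\subsection{Assumptions}

\begin{assumption}\label{ass}
There are $m,\lambda>0$ and $\rho\in(0,1)$ such that $R=2U/\lambda$ and the
following hold for every policy $\pi$ that the algorithm can compute and every
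$P\in\{P_t\}$.
\begin{enumerate}
\item[(a)] From any initial state, the law of the state after $k\ge0$ steps is
within $m\rho^k$ of $d^{\pi,P}$ in total variation.
\item[(b)] The matrix $\bar A=\operatorname{diag}(\mu^{\pi,P})(K^{\pi,P}-I)$
satisfies $v^\top\bar Av\le-\lambda\|v\|_2^2$ for all $v\in E$.
\end{enumerate}
\end{assumption}

These are the constants and the radius of \citet{jali}. Part (a) is the first
half of their Assumption~5.1; we do not need the second half, which bounds
ratios of stationary distributions. Part (b) specifies the constant $\lambda$
of their Lemma~5.2. They describe it as an eigenvalue bound, and use it in the
form (b) in the proof of their Proposition~D.3.

Since $\bar A\one=0$ and $\one^\top\bar A=0$, part (b) says that
\begin{equation}\label{eq:coercive}
\mu^{\pi,P}\big(v\,(I-K^{\pi,P})v\big)\ge\lambda\|\Pi_Ev\|_2^2
\qquad\text{for all }v\in\mathbb R^{\gX}.
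\end{equation}
Taking $v=\chi_x$ gives $\mu^{\pi,P}(x)\ge\lambda(1-1/|\gX|)$, and summing over
$x$ gives $\lambda\le1/(|\gX|-1)\le1$. Thus $\lambda$ measures exploration. It
depends on the size of the problem, and it deteriorates if longer segments let
the policies become nearly deterministic. The rates in $T$, here as in
\citet{jali}, treat $\lambda$ as a constant. They absorb it into
$\tilde O(\cdot)$, while we display it.

\subsection{Bounds on Regret}

\begin{theorem}\label{thm}
Under Assumption~\ref{ass}, for all $\alpha,\beta,\gamma\in(0,1]$ and
$N\in\{1,\dots,T\}$, NS-NAC satisfies
\begin{equation}\label{eq:main}
\Reg\le\frac{C\sigma}{\lambda^2}\Bigg(
\underbrace{\frac N\beta+\sqrt{\frac{NT}\alpha}+\sqrt{\frac{NT}\gamma}}
_{\text{restarts}}
+\underbrace{\frac{\beta T}\alpha+\frac{\beta T}\gamma}_{\text{policy drift}}
+\underbrace{T\sqrt\alpha+T\sqrt\gamma}_{\text{noise}}
+\underbrace{\frac{\Delta_TT}N}_{\text{variation}}\Bigg),
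\end{equation}
where $C$ depends only on $U,m,\rho$. In particular, let
$\nu=\Delta_T/T\le1$.
\begin{enumerate}
\item[(i)] If $\alpha=\gamma=\nu^{1/3}$, $\beta=\nu^{1/2}$ and
$N=\Delta_T^{5/6}T^{1/6}\ge1$ (rounded up), then
\[
\Reg=O\big(\lambda^{-2}|\gS|^{1/2}|\gA|^{1/2}\Delta_T^{1/6}T^{5/6}\big).
\]
\item[(ii)] If $\alpha=\gamma=\nu^{2/5}$, $\beta=\nu^{3/5}$ and
$N=\Delta_T^{4/5}T^{1/5}\ge1$ (rounded up), then
\[
\Reg=O\big(\lambda^{-2}|\gS|^{1/2}|\gA|^{1/2}\Delta_T^{1/5}T^{4/5}\big).
\]
\end{enumerate}
\end{theorem}

Section~\ref{sec:sketch} explains the ideas, and
Appendices~\ref{app:notation} and~\ref{app:proof} contain the complete proof.

\medskip\noindent
\textbf{Effect of Non-Stationarity.} The general bound of \citet{jali} consists
of the eight terms in \eqref{eq:main}, together with $T\sqrt\beta$ and
$\Delta_T^{1/3}T^{2/3}(\alpha^{-1/2}+\gamma^{-1/2})$. Their tuned bound is (i).
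Theorem~\ref{thm} therefore contains their Theorem~5.3. This is not at the
expense of the hidden constant: their proof carries a factor
$\sigma\lambda^{-3}$ on the leading term $\beta T/\alpha$.

\medskip\noindent
\textbf{Gap between Bounds.} No tuning of the original bound gives (ii),
because
$T\sqrt\alpha+\Delta_T^{1/3}T^{2/3}/\sqrt\alpha\ge2\Delta_T^{1/6}T^{5/6}$.
Part (ii) narrows, but does not close, the gap to the lower bound of order
$\Delta_T^{1/3}T^{2/3}$ quoted in their Theorem~5.4.

\section{Proof Sketch of Theorem~\ref{thm}}\label{sec:sketch}

\paragraph{Regret Decomposition.} In each segment we take as reference the
environment with the largest optimal reward. Replacing every benchmark by this
one can only increase the regret. All value functions are computed in the
reference environment, so they move only when the policy moves. The true
environment enters as a bias in each sample, bounded by the variation within
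the segment.

\paragraph{Actor (Proposition~\ref{prop:actor}).} Averaging the Bellman
equation over the optimal stationary distribution turns the loss in average
reward into the regret of exponential weights, plus the critic error.

\paragraph{Critic (Proposition~\ref{prop:critic}).} The Bellman solutions form
a line $q+\mathbb R\one$ with $q\in E$. \citet{jali} use the distance to this
line, and the first inequality in the proof of their Proposition~D.3 takes
$\Pi_{\mathcal B}$ not to increase it. That can fail: if $q\ne0$, a point of
the line outside $\mathcal B$ is projected to a point off the line. We use the
distance to the part of the line inside $\mathcal B$, which $\Pi_{\mathcal B}$
cannot increase. On $\mathcal B$ the two distances agree within a factor
$\sqrt2$.

\paragraph{Markovian Noise and Average Reward (Lemma~\ref{lem:noise},
Proposition~\ref{prop:reward}).} For a slowly changing function, the Poisson
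equation lets us replace its value at $x_t$ by its stationary mean. We apply
this to the reward, and to the drifts of the squared errors of $Q_t$ and
$\eta_t$.

\section{Conclusion}

The analysis of NS-NAC does not require following the environment between
restarts. It reduces to a stationary analysis with biased samples, which is
shorter and gives a smaller bound. We leave open whether the algorithm attains
the rate $\Delta_T^{1/3}T^{2/3}$, and whether the dependence on $\lambda$ can
be removed.

\appendix

\section{Notation}\label{app:notation}

Constants in $\lesssim$ and $O(\cdot)$ depend only on $U,m,\rho$. In
particular, $R$ is of order $1/\lambda$ and $1\lesssim R$. The regret is at
most $2UT$, so \eqref{eq:main} is trivial if
$\sigma\beta>\lambda\min(\alpha,\gamma)$. We may therefore assume throughout
that
\begin{equation}\label{eq:slow}
\beta R\le\sigma\beta R\le 2U\min(\alpha,\gamma).
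\end{equation}

\paragraph{Reference Environment.} Fix a segment and number its times
$0,\dots,H-1$. Sums over $t$ have this range. The index $H$ denotes the values
produced by the last update, before the restart overwrites them. Let $(P,r)$ be
an environment of the segment that maximizes $J_t^\star$. Denote its optimal
reward, its optimal policy and the stationary distributions of that policy by
$J^\star,\pi^\star,d^\star,\mu^\star$. Put
\[
\delta=\max_{0\le t<H}\big(\|r_t-r\|_\infty+\|P_t-P\|_\infty\big),\qquad
K_t=K^{\pi_t,P},\qquad \mu_t=\mu^{\pi_t,P},\qquad j_t=\mu_t(r).
\]
Then $\delta\lesssim1$, and the values of $\delta$ for the $N$ segments sum to
at most $\Delta_T$.

\paragraph{One-Step Bounds.} Let $\gF_t$ be the history up to and including
$x_t$, and let $\E_t=\E[\,\cdot\,|\gF_t]$. The iterates $\pi_t,Q_t,\eta_t$ are
$\gF_t$-measurable. The updates give $|\eta_t|\le U$, $\|Q_t\|_2\le R$,
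$|\xi_t|\lesssim R$ and $\|Q_{t+1}-Q_t\|_2\lesssim\alpha R$. Given $\gF_t$, the
pair $x_{t+1}$ has law $K^{\pi_t,P_t}(x_t,\cdot)$. Hence every
$\gF_t$-measurable $g\in\mathbb R^{\gX}$ satisfies
\begin{equation}\label{eq:bias}
\big|\E_t\,g(x_{t+1})-(K_tg)(x_t)\big|\le\delta\|g\|_\infty .
\end{equation}

\paragraph{Errors.} Define
\[
L_t=\{p\in\mathcal B:(I-K_t)p=r-j_t\one\},\qquad
p_t=\Pi_{L_t}Q_t,\qquad e_t=Q_t-p_t,\qquad \phi_t=\eta_t-j_t .
\]
The set $L_t$ is nonempty by Lemma~\ref{lem:set}. For a random sequence $z_t$
and a step-size $\theta$, write
\[
\rms(z)=\Big(\frac1H\sum_t\E\|z_t\|_2^2\Big)^{1/2},\qquad
w(\theta)=\frac1{\sqrt{\theta H}}+\sqrt\theta+\frac\beta\theta+\delta .
\]
We will use that $y^2\le b^2+cy$ implies $y\le b+c$ when $b,c\ge0$.

\section{Regret Analysis: NS-NAC}\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Since $J_t^\star\le J^\star$, the regret of the segment is at most
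\[
\E\sum_t(J^\star-j_t)+\E\sum_t\big(j_t-r(x_t)\big)+\delta H .
\]
Propositions~\ref{prop:actor} and~\ref{prop:critic} bound the first term.
Lemma~\ref{lem:noise}, with $f_t=r$, $B=1$ and $\theta=\beta R$, bounds the
second by $O(1+\beta RH+\delta H)$. As $\log|\gA|\le\sigma$ and
$\beta+\delta\le w(\alpha)$, the total is
\[
O\Big(\sigma R^2\big(1/\beta+Hw(\alpha)+Hw(\gamma)\big)\Big).
\]
Sum over the segments, using $NH\le T$ and $\sum\delta\le\Delta_T$. The
remaining $T-NH$ steps cost at most $2UN\lesssim N/\beta$. This proves
\eqref{eq:main}.

Rounding changes $N$ by a factor of at most two. When $\alpha=\gamma$, the
bracket in \eqref{eq:main} divided by $T$ is of order
\[
\frac N{\beta T}+\sqrt{\frac N{\alpha T}}+\frac\beta\alpha+\sqrt\alpha
+\frac{\nu T}N .
\]
In case (i) these terms have orders
$\nu^{1/3},\nu^{1/4},\nu^{1/6},\nu^{1/6},\nu^{1/6}$. In case (ii) all five have
order $\nu^{1/5}$.
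\end{proof}

\subsection{Actor}

\begin{proposition}\label{prop:actor}
$\displaystyle
\E\sum_t(J^\star-j_t)\le\frac{\log|\gA|}\beta+\frac{\beta R^2H}2+2H\rms(e)$.
\end{proposition}

\begin{proof}
Apply $\mu^\star$ to $r-j_t\one=(I-K_t)p_t$. Since
$\sum_x\mu^\star(x)P(s|x)=d^\star(s)$, we get
\[
J^\star-j_t=\sum_sd^\star(s)\,
\big\langle\pi^\star(\cdot|s)-\pi_t(\cdot|s),\;p_t(s,\cdot)\big\rangle .
\]
Replacing $p_t$ by $Q_t$ changes the right side by at most $2\|e_t\|_2$. Now
fix $s$ and drop it from the notation. Hoeffding's lemma states that
$\log\E e^{\beta Y}\le\beta\E Y+\beta^2R^2/2$ when $|Y|\le R$. It gives
\[
\KL(\pi^\star\|\pi_t)-\KL(\pi^\star\|\pi_{t+1})
=\beta\langle\pi^\star,Q_t\rangle-\log Z_t
\ge\beta\langle\pi^\star-\pi_t,Q_t\rangle-\beta^2R^2/2 .
\]
The left side sums over $t$ to at most $\KL(\pi^\star\|\pi_0)\le\log|\gA|$.
Divide by $\beta$, average over $s\sim d^\star$ and take expectations.
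\end{proof}

\subsection{Critic}

\begin{proposition}\label{prop:critic}
$\rms(e)\lesssim\sigma R^2\big(w(\alpha)+w(\gamma)\big)$.
\end{proposition}

\begin{proof}
The map $\Pi_{\mathcal B}$ is nonexpansive and fixes $p_t\in L_t$. Together
with Lemma~\ref{lem:set}(a), this gives
\[
\|e_{t+1}\|_2\le\|Q_{t+1}-p_t\|_2+O(\sigma\beta R)
\le\|e_t+\alpha\xi_t\chi_{x_t}\|_2+O(\sigma\beta R).
\]
Squaring and using \eqref{eq:slow},
\[
\|e_{t+1}\|_2^2\le\|e_t\|_2^2+2\alpha\,\xi_t\,e_t(x_t)
+O\big(\alpha^2R^2+\sigma\beta R\|e_t\|_2\big).
\]
By \eqref{eq:bias} and the Bellman equation for $p_t$,
\[
\E_t\,\xi_t=r(x_t)-\eta_t-\big((I-K_t)Q_t\big)(x_t)+O(\delta R)
=-\phi_t-\big((I-K_t)e_t\big)(x_t)+O(\delta R).
\]
So the function $f_t=e_t\,(I-K_t)e_t$ satisfies
\begin{equation}\label{eq:drift}
f_t(x_t)\le\frac{\|e_t\|_2^2-\E_t\|e_{t+1}\|_2^2}{2\alpha}
+O\Big(\alpha R^2+\big(\sigma R\,w(\alpha)+|\phi_t|\big)\|e_t\|_2\Big).
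\end{equation}
Its stationary mean is $\mu_t(f_t)\ge\frac\lambda2\|e_t\|_2^2$, by
\eqref{eq:coercive} and Lemma~\ref{lem:set}(b).

We check the hypotheses of Lemma~\ref{lem:noise} with $B=R^2$ and
$\theta=\alpha$. Since $\|e_t\|_2\le2R$, we have
$\|f_t\|_\infty\lesssim R\|e_t\|_2\lesssim R^2$. Lemma~\ref{lem:set}(a) and the
nonexpansiveness of $\Pi_{L_t}$ give
\[
\|e_{t+1}-e_t\|_2\le2\|Q_{t+1}-Q_t\|_2+O(\sigma\beta R)\lesssim\alpha R .
\]
Also $\|K_{t+1}-K_t\|_\infty\lesssim\alpha$ by Lemma~\ref{lem:poisson} and
\eqref{eq:slow}. Hence $\|f_{t+1}-f_t\|_\infty\lesssim\alpha R^2$.

Now take expectations in \eqref{eq:drift}, average over $t$, and replace
$f_t(x_t)$ by $\mu_t(f_t)$ using Lemma~\ref{lem:noise}. The first term
telescopes, and Cauchy--Schwarz gives
\[
\lambda\rms(e)^2\lesssim R^2\Big(\frac1{\alpha H}+\alpha\Big)
+\big(\sigma R\,w(\alpha)+\rms(\phi)\big)\rms(e).
\]
Solve for $\rms(e)$, and use $1/\lambda\lesssim R$ and
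Proposition~\ref{prop:reward}.
\end{proof}

\subsection{Average Reward Estimation}

\begin{proposition}\label{prop:reward}
$\rms(\phi)\lesssim R\,w(\gamma)$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:poisson} gives $|j_{t+1}-j_t|\lesssim\beta R$. Hence
\[
\phi_{t+1}-\phi_t=-\gamma\big(\eta_t-r(x_t)\big)+O(\beta R+\gamma\delta),
\]
which is $O(\gamma)$ by \eqref{eq:slow}. Put $f_t=\phi_t\,(\eta_t\one-r)$.
Expanding $\phi_{t+1}^2$ gives
\[
f_t(x_t)=\frac{\phi_t^2-\phi_{t+1}^2}{2\gamma}
+O\big(\gamma+R\,w(\gamma)|\phi_t|\big).
\]
Here $\mu_t(f_t)=\phi_t^2$, $\|f_t\|_\infty\lesssim|\phi_t|\lesssim1$ and
$\|f_{t+1}-f_t\|_\infty\lesssim\gamma$. Averaging over $t$ and applying
Lemma~\ref{lem:noise} with $B=1$ and $\theta=\gamma$, we obtain
\[
\rms(\phi)^2\lesssim\frac1{\gamma H}+\gamma+R\,w(\gamma)\rms(\phi).
\]
Solve for $\rms(\phi)$.
\end{proof}

\subsection{Technical Lemmas}

\begin{lemma}[Poisson equation]\label{lem:poisson}
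For each $f\in\mathbb R^{\gX}$, the solutions of $(I-K_t)g=f-\mu_t(f)\one$ form
a line $G_tf+\mathbb R\one$, where $G_tf\in E$ and
$\|G_tf\|_\infty\lesssim\|f\|_\infty$. Moreover,
$\|K_{t+1}-K_t\|_\infty\le2\beta R$, and for all $f,f'$,
\[
|\mu_{t+1}(f')-\mu_t(f)|+\|G_{t+1}f'-G_tf\|_\infty
\lesssim\|f'-f\|_\infty+\beta R\|f\|_\infty .
\]
\end{lemma}

\begin{proof}
Assumption~\ref{ass}(a), applied after the first transition, gives
$\|K_t^kf-\mu_t(f)\one\|_\infty\le2m\rho^{k-1}\|f\|_\infty$ for $k\ge1$. So
$K_t$ fixes only the constant vectors, and
$G_tf=\Pi_E\sum_{k\ge0}(K_t^kf-\mu_t(f)\one)$ is a solution with the stated
bound.

The distributions proportional to $\pi_t(\cdot|s)e^{bQ_t(s,\cdot)}$, for
$0\le b\le\beta$, join $\pi_t(\cdot|s)$ to $\pi_{t+1}(\cdot|s)$. The derivative
in $b$ is the distribution times the centered $Q_t(s,\cdot)$, so it has
$\ell_1$ norm at most $2R$. Thus $\|K_{t+1}-K_t\|_\infty\le2\beta R$.

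Finally, put $v=f'-f+(K_{t+1}-K_t)G_tf$. Subtracting the two Poisson equations
gives
\[
(I-K_{t+1})(G_{t+1}f'-G_tf)=v-\big(\mu_{t+1}(f')-\mu_t(f)\big)\one .
\]
Applying $\mu_{t+1}$ shows that $\mu_{t+1}(f')-\mu_t(f)=\mu_{t+1}(v)$, and
therefore $G_{t+1}f'-G_tf=G_{t+1}v$. Both are $O(\|v\|_\infty)$.
\end{proof}

\begin{lemma}[Markovian noise]\label{lem:noise}
Let $f_t\in\mathbb R^{\gX}$ be $\gF_t$-measurable for $0\le t\le H$. Suppose
that $\|f_t\|_\infty\lesssim B$, $\|f_{t+1}-f_t\|_\infty\lesssim B\theta$ and
$\beta R\lesssim\theta$, where $B$ and $\theta$ are deterministic. Then
\[
\Big|\E\sum_t\big(f_t(x_t)-\mu_t(f_t)\big)\Big|
\lesssim B(1+\theta H)+\delta\sum_t\E\|f_t\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $g_t=G_tf_t$, which is $\gF_t$-measurable. By the Poisson equation and
\eqref{eq:bias},
\[
f_t(x_t)-\mu_t(f_t)=g_t(x_t)-\E_t\,g_t(x_{t+1})+O(\delta\|f_t\|_\infty).
\]
Furthermore,
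\[
\sum_t\big(g_t(x_t)-g_t(x_{t+1})\big)
=g_0(x_0)-g_H(x_H)+\sum_t(g_{t+1}-g_t)(x_{t+1}),
\]
and this is $O(B+B\theta H)$ by Lemma~\ref{lem:poisson}. Take expectations.
\end{proof}

\begin{lemma}[Bellman solutions in the ball]\label{lem:set}
The set $L_t$ is nonempty, and
\begin{enumerate}
\item[(a)] $\|\Pi_{L_{t+1}}y-\Pi_{L_t}y\|_2\lesssim\sigma\beta R$ for every
$y\in\mathbb R^{\gX}$;
\item[(b)] $\|e_t\|_2^2\le2\|\Pi_Ee_t\|_2^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q_t=G_tr$. Under $\mu_t$ the standard deviation of $r$ is at most $U$. So
\eqref{eq:coercive} and Cauchy--Schwarz give
$\lambda\|q_t\|_2^2\le\mu_t\big(q_t\,(r-j_t\one)\big)\le U\|q_t\|_2$, that is,
$\|q_t\|_2\le R/2$. Put $u=\one/\sigma$ and
$h_t=(R^2-\|q_t\|_2^2)^{1/2}>\|q_t\|_2$. Then
\[
L_t=\{q_t+cu:|c|\le h_t\},
\]
and $\Pi_{L_t}y$ is obtained by taking $c$ to be $\langle y,u\rangle$ clipped
to $[-h_t,h_t]$.

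(a) The two projections differ by at most $\|q_{t+1}-q_t\|_2+|h_{t+1}-h_t|$.
Lemma~\ref{lem:poisson} and $\|\cdot\|_2\le\sigma\|\cdot\|_\infty$ bound both
terms:
\[
|h_{t+1}-h_t|=\frac{\big|\|q_{t+1}\|_2^2-\|q_t\|_2^2\big|}{h_{t+1}+h_t}
\le\|q_{t+1}-q_t\|_2\lesssim\sigma\beta R .
\]

(b) Write $Q_t=q_t+\psi+cu$, where $\psi=\Pi_Ee_t$. If $|c|\le h_t$, then
$e_t=\psi$. Otherwise $\|e_t\|_2^2=\|\psi\|_2^2+(|c|-h_t)^2$, and
$\|Q_t\|_2\le R$ gives
\[
2h_t(|c|-h_t)\le c^2-h_t^2\le\|q_t\|_2^2-\|q_t+\psi\|_2^2
\le2\|q_t\|_2\|\psi\|_2\le2h_t\|\psi\|_2 .
\]
Hence $|c|-h_t\le\|\psi\|_2$.
\end{proof}

\end{document}
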